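# Limits of Image Noise Level Estimation From Few Distinct Overlapping Blocks

Claude

*Autonomous unpublished manuscript*

Abstract—**Principal component analysis (PCA) of $N$ overlapping blocks of $M$ pixels estimates the variance of white Gaussian noise with error $O(N^{-1/2})$ if the noise-free image has at most $M$ distinct blocks. We ask what any estimator can achieve with $K$ distinct blocks. The images are square, real-valued and bounded, the noise level lies in a fixed interval, and $M$ and $K$ are fixed. We show that one extra block destroys the PCA rate: for $K=M+1$ the worst-case error is at least of order $N^{-1/3}$. For $M_1\times M_2$ blocks with $M_1\ge M_2$, this order is exact when $M<K\le M+\min(M_1/2,M_2)$. The exponent depends on the overlap, since independent blocks force an error of order $N^{-1/4}$ at $K=M+2$. More generally, the rate $N^{-1/(2k)}$ is attainable for $K<\binom{M+k}{k}$ and unattainable for $K\ge2^k\binom{M+k}{k}$. The lower bounds use explicit random textures and apply to estimators that see the whole image.**

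Index Terms—**Additive white noise, minimax lower bound, overlapping blocks, principal component analysis, self-similarity.**

## I. INTRODUCTION

Noise can be told apart from image content only under some assumption about the content. Pyatykh, Hesser, and Zheng [1] assume that the noise-free blocks lie in a proper subspace. They estimate the variance of additive white Gaussian noise by the smallest eigenvalue of the block covariance matrix, and bound the mean error by $O(N^{-1/2})$.

Their opening example is a signal whose two-sample blocks take two values, or *centroids*. They observe that PCA would fail with three centroids that are not collinear. Later they compare their assumption with self-similarity [2] and note that neither implies the other. These remarks suggest a question. Does the failure at the third centroid belong to PCA, or does it affect every method?

The related work falls into three groups.

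1) Image noise estimation. The PCA method has been refined through block selection [3] and the use of several eigenvalues [4]. Shen [5] studies minimax noise level estimation from one sample in terms of the intrinsic dimension of the signal distribution.

2) Independent noisy samples.

   a) With at most $M$ spherical Gaussian components in $\mathbb R^M$, the smallest covariance eigenvalue gives their common variance [6].

   b) Lindsay [7] obtains the variance from higher moments. Wu and Yang [8] prove that its minimax error is $N^{-1/(2K)}$ for $K$ components on the line. This is the closest earlier result, and corresponds to one-pixel blocks. Multivariate mixtures are studied in [9] and [10].

   c) PCA is extended to polynomial relations in [11], with known noise covariance.

3) Images with few patterns. Kari and Szabados [12] study arrays with at most $M$ distinct blocks through the polynomials that annihilate them. Cassaigne [13] studies arrays with $mn+1$ blocks of every size $m\times n$.

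Lower bounds for independent samples do not transfer to images. Neighboring blocks must agree on their common pixels, and an estimator may use statistics of any spatial extent. We show that these constraints can change the rate. Our contributions, in the model of Subsection II-B, are:

1) a proof that the rate $N^{-1/2}$ is attainable if and only if $K\le M$;
2) the exact rate $N^{-1/3}$ for $M<K\le M+\min(M_1/2,M_2)$;
3) textures that locate, within a factor $2^k$, the number of centroids at which the rate $N^{-1/(2k)}$ is lost.

Section II gives an example, the theorems and the constructions. Section III evaluates the bounds for the block size of [1] and compares them with independent sampling. Sections IV and V contain the discussion and the conclusion. Proofs are in the appendices.

## II. METHOD

### A. Idea of the Construction

Consider a signal with values $0$ and $h$ in which no two neighbors both equal $h$. Its centroids are $(0,0)$, $(0,h)$ and $(h,0)$. Let $h$ have frequency $\rho$, and let nonadjacent samples be uncorrelated. The mean is $h\rho$, the covariance of neighbors is $-(h\rho)^2$, and the variance is $h^2\rho-(h\rho)^2$.

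Now double $h$ and halve $\rho$. Among these quantities only the variance changes, and a smaller noise level cancels the change. This suggests three conclusions.

1) The noisy signals first differ in their third moments, by $O(h^3)$.
2) That difference is hidden by sampling error when $h$ is a small multiple of $N^{-1/6}$.
3) The noise variance is then uncertain by order $h^2$, that is, $N^{-1/3}$.

Below we construct such signals in two dimensions, extend them to higher moments, and compare the distributions of the entire noisy images.

### B. Image Block Model

Let $\Omega=\{1,\dots,S\}^2$ and $\mathbf y=\mathbf x+\mathbf n$, where the $n_u$, $u\in\Omega$, are independent $\mathcal N(0,\sigma^2)$ variables. A *window* is an $M_1\times M_2$ rectangle in $\Omega$, with $S\ge M_1\ge M_2$. Put $M=M_1M_2$. The number of windows is $N=(S-M_1+1)(S-M_2+1)$, so $N\le S^2\le MN$.

A *block* is the vector of pixel values in a window. The distinct blocks of $\mathbf x$ are its *centroids*.

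Fix $x_{\max}>0$ and $0<\sigma_-<\sigma_+$. Let $\Theta_K$ consist of the pairs $(\mathbf x,\sigma)$ such that $\sigma\in[\sigma_-,\sigma_+]$ and $\mathbf x\in[-x_{\max},x_{\max}]^\Omega$ has at most $K$ centroids. The minimax error is

$$\mathcal R_K=\inf_{\hat\sigma^2}\ \sup_{(\mathbf x,\sigma)\in\Theta_K}\mathbf E\,|\hat\sigma^2(\mathbf y)-\sigma^2|.$$

Positive constants $c$ and $C$ may change from line to line. They may depend on $M_1,M_2,K,x_{\max},\sigma_\pm$ and the orders $k,D$ below, but not on $S$.

### C. Error Bounds

The number of points $z\in\mathbb Z^M$ with $\sum_i|z_i|\le k$ is

$$J_k=\sum_{j=0}^k2^j\binom Mj\binom kj\le2^k\binom{M+k}{k}.$$

In particular, $J_0=1$, $J_1=2M+1$ and $J_2=2M^2+2M+1$.

**Theorem 1 (lower bounds):**

1) If $K\ge M+1$, then $\mathcal R_K\ge cN^{-1/3}$.
2) If $k\ge0$ and $K\ge J_k$, then $\mathcal R_K\ge cN^{-1/(2k+2)}$.

**Theorem 2 (upper bounds):**

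1) If $K\le M+\min(M_1/2,M_2)$, then $\mathcal R_K\le CN^{-1/3}$.
2) If $D\ge1$ and $K<\binom{M+D}{D}$, then $\mathcal R_K\le CN^{-1/(2D)}$.

Part 2) of Theorem 2 is a short adaptation of the moment method of [7], [8], and we claim no novelty for it. It shows that part 2) of Theorem 1 is sharp whenever $J_k\le K<\binom{M+k+1}{k+1}$.

The bound in [1] is asymptotic for each fixed signal distribution, with a constant that does not depend on that distribution. This weaker kind of guarantee also fails at $M+1$ centroids.

**Theorem 3 (a fixed texture):** For every sequence of estimators and every $A>0$, there are $\sigma\in[\sigma_-,\sigma_+]$ and a stationary, finitely dependent random image on $\mathbb Z^2$, bounded by $x_{\max}$ and having at most $M+1$ centroids, whose noisy $S\times S$ crops satisfy

$$\limsup_{S\to\infty}\sqrt N\,\mathbf E|\hat\sigma^2-\sigma^2|>A.$$

Theorems 1 and 3 are proved in Appendix A, and Theorem 2 in Appendix C.

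### D. Construction of the Textures

Let $\rho=1/(320\cdot4^kM)$. For a parameter $\theta\in[0,\theta_0]$, we define a step $h$ and signed measures $\mu_0,\dots,\mu_k$ on a finite alphabet through their transforms

$$\psi_j(t)=\sum_z\mu_j(z)e^{hzt},\qquad\psi_0=1.$$

*One-sided family.* The alphabet is $\{0,1\}$, $k=1$, $\theta_0=\rho$, and

$$h=1+\theta/\rho,\qquad\psi_1(t)=\rho\,(e^{ht}-1)/h.$$

*Symmetric family.* The alphabet is $\{-k,\dots,k\}$ and $h=1$. Put $\zeta=e^t-2+e^{-t}$. Near zero, $t^2$ is an analytic function of $\zeta$, so we may define

$$\frac{e^{\theta t^2/2}}{1-\rho\zeta}=\sum_{j\ge0}a_j(\theta)\zeta^j,\qquad\psi_j(t)=a_j(\theta)\zeta^j.\tag{1}$$

Each $a_j$ is a polynomial with $a_j(0)=\rho^j$. Choose $\theta_0\in(0,1/2]$ such that $\rho^j/2\le a_j(\theta)\le2\rho^j$ for $j\le k$ and $\theta\in[0,\theta_0]$.

Call $\ell:\Omega\to\{0,\dots,k\}$ *admissible* if its sum over every window is at most $k$. For an image $\xi$ with values in the alphabet, set

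$$\pi_\theta(\xi)=\sum_{\ell\text{ admissible}}\ \prod_{u\in\Omega}\mu_{\ell_u}(\xi_u).\tag{2}$$

The terms have both signs. Nevertheless, Lemma 2 shows that $\pi_\theta$ is a probability distribution, supported on the images for which $|\xi|$ is admissible. For a contrast $\tau\in(0,1]$, take

$$\mathbf x=\tau h\xi,\qquad\xi\sim\pi_\theta,\qquad\sigma_\theta^2=1-\theta\tau^2.\tag{3}$$

This image has at most $M+1$ centroids in the one-sided family and at most $J_k$ in the symmetric family.

For the one-sided family, (2) is Shearer's distribution [14], [15]. For the symmetric family on a single window, it is a sparse-grid formula of Smolyak's type [16]. Here the sparse-grid truncation is imposed in all overlapping windows at once.

### E. Structure of Images With Few Centroids

The upper bound $N^{-1/3}$ rests on a rigidity property. If $K$ is only slightly larger than $M$, an image either obeys an affine relation on a periodic set of positions or resembles the example of Subsection II-A.

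Let $L=3M$ and $\Omega_j=\{jL+1,\dots,S-jL\}^2$. Let $e_1,e_2$ be the coordinate unit vectors.

**Proposition 1:** Let $K=M+\kappa$ with $1\le\kappa\le\min(M_1/2,M_2)$, and let $S$ be sufficiently large in terms of $M$. Every image with at most $K$ centroids has one of the following types.

1) *Linear type.* There are $1\le P\le\kappa$, a coset of $P\mathbb Z^2$, and a nonconstant affine function of $(x_{u+v})_{\|v\|_\infty\le L}$ that vanishes at all points $u$ of the coset in $\Omega_4$, with at most $S$ exceptions.

2) *Binary type.* On $\Omega_3$ we have $x_u=a+h\xi_u$ with $h\ne0$ and $\xi_u\in\{0,1\}$. For all $u\in\Omega_4$ and $1\le P\le\kappa$,

$$\xi_u\xi_{u+e_1}=0,\qquad(\xi_u-\xi_{u+Pe_1})^2=c_P+\sum_{j=0}^P\beta_{P,j}\,\xi_{u+je_1}.\tag{4}$$

The vector $\beta_P$ is nonzero, and $(c_P,\beta_P)$ belongs to a finite set that depends only on $M$.

The proof is in Appendix B.

### F. Estimator

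Let $D$ be the least integer with $K<\binom{M+D}{D}$. A *grid* $\Gamma$ is the intersection of $\Omega_6$ with a coset of $P\mathbb Z^2$, where $1\le P\le M$. For a polynomial $g$ in the variables $(z_v)_{\|v\|_\infty\le3L}$, write

$$\langle g\rangle_{\Gamma,\mathbf x}=\frac1{|\Gamma|}\sum_{u\in\Gamma}g\big((x_{u+v})_v\big).$$

For large $S$, the estimator has three steps.

1) Compute $\langle g\rangle_{\Gamma,\mathbf y}$ for all grids and all monomials $g$ of degree at most $2D$.
2) Find $(\hat{\mathbf x},\hat\sigma)\in\Theta_K$ under which the expectations of these statistics are closest to the computed values, in the maximum norm and up to a tolerance $1/S$. Taking the first such pair in a countable dense subset makes the choice measurable.
3) Return $\hat\sigma^2$.

## III. RESULTS

### A. Blocks of Size 5 × 5

Table I evaluates Theorems 1 and 2 for the block size used in [1].

TABLE I. ORDER OF THE MINIMAX ERROR FOR $5\times5$ BLOCKS. MATCHING BOUNDS ARE MARKED AS EXACT

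| Centroids $K$ | Lower bound | Upper bound | |
|---|---|---|---|
| 1–25 | $N^{-1/2}$ | $N^{-1/2}$ | exact |
| 26–27 | $N^{-1/3}$ | $N^{-1/3}$ | exact |
| 28–50 | $N^{-1/3}$ | $N^{-1/4}$ | |
| 51–350 | $N^{-1/4}$ | $N^{-1/4}$ | exact |
| 351–1300 | $N^{-1/4}$ | $N^{-1/6}$ | |
| 1301–3275 | $N^{-1/6}$ | $N^{-1/6}$ | exact |
| 3276–22150 | $N^{-1/6}$ | $N^{-1/8}$ | |
| 22151–23750 | $N^{-1/8}$ | $N^{-1/8}$ | exact |

### B. Comparison With Independent Blocks

Blocks are often modeled as independent samples. The following elementary bound shows that this can give the wrong exponent.

**Proposition 2:** Suppose that $N$ blocks are drawn independently from a distribution on at most $M+2$ points of $[-x_{\max},x_{\max}]^M$, and each receives independent $\mathcal N(0,\sigma^2I)$ noise with $\sigma\in[\sigma_-,\sigma_+]$. Then the minimax error for $\sigma^2$ is at least $cN^{-1/4}$.

The proof is in Appendix D. When $M_1\ge4$ and $M_2\ge2$, the overlapping blocks of an image with $M+2$ centroids allow the strictly faster rate $N^{-1/3}$. Overlap excludes the centroid configurations that are hardest for independent samples.

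## IV. DISCUSSION

Any $M$ centroids lie in an affine hyperplane. Up to a translation, which does not affect PCA, this is the assumption of [1]. Theorem 1 therefore gives one precise comparison between linear dependence and self-similarity. A bound on the number of centroids guarantees the rate $N^{-1/2}$ exactly when it already forces a linear dependence. Block matching, larger windows and learned estimators cannot extend this range.

In the symmetric family, the list of possible centroids does not depend on $\theta$. Hence part 2) of Theorem 1 holds even if the estimator is given that list.

The results have the following limits.

1) They concern rates, and the constants have not been optimized. They are not numerical predictions for a particular image size.
2) The difficult textures have low contrast. We make no claim for classes with a prescribed minimum distance between centroids, such as integer-valued images.
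3) The estimator of Subsection II-F establishes attainability. We do not claim that it is fast.
4) The exact rate remains undetermined in the intermediate ranges, such as the unmarked rows of Table I.

## V. CONCLUSION

For bounded real-valued images, PCA tolerates as many centroids as any estimator with worst-case error $O(N^{-1/2})$ can. For blocks of at least two pixels, one more centroid changes the optimal error to exactly order $N^{-1/3}$. For each fixed $k$, the rate $N^{-1/(2k)}$ is lost at a number of centroids of order $M^k$. Just above the first threshold, the overlap of the blocks can change the exponent itself.

## APPENDIX A
## PROOFS OF THEOREMS 1 AND 3

Rescale so that $\sigma_+=1$. Put $\gamma=1$ for the one-sided family and $\gamma=2$ for the symmetric family, and let $q=\gamma k+2$. Thus $q=3$ and $q=2k+2$, respectively.

In both families, $\mu_0$ is the unit mass at zero, and $\mu_j$ has total mass zero for $j\ge1$. For letters $z$ of the alphabet,

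$$\mu_j(z)=0\ \text{ if }|z|>j,\qquad\mu_{|z|}(z)\ge\rho^{|z|}/2,\qquad|\mu_j(z)|\le2(4\rho)^j.\tag{5}$$

For $0\le r\le k$, define $\chi_r=(\partial_\theta-t^2/2)(\psi_0+\dots+\psi_r)$. As $t\to0$,

$$\psi_j(t)=O(t^{\gamma j}),\qquad\chi_r(t)=O(t^{\gamma r+2}).\tag{6}$$

In the one-sided family, this follows from $\psi_1=\rho t+(\rho+\theta)t^2/2+O(t^3)$. In the symmetric family, the full series (1) is annihilated by $\partial_\theta-t^2/2$, and the omitted terms and their $\theta$-derivatives are $O(\zeta^{r+1})=O(t^{2r+2})$.

The first lemma uses the deletion argument for independence polynomials [14], [15]; see [17] for hypergraphs.

**Lemma 1:** Let real weights satisfy $w_u(0)=1$ and $\sum_{i=1}^k|w_u(i)|\le1/(40M)$. For $\Lambda\subseteq\Omega$ and nonnegative integers $\mathbf c=(c_W)$ indexed by the windows, put

$$Z(\Lambda,\mathbf c)=\sum_m\prod_{u\in\Lambda}w_u(m_u),$$

where $m:\Lambda\to\{0,\dots,k\}$ satisfies $\sum_{u\in W\cap\Lambda}m_u\le c_W$ for every $W$. Then $Z(\Lambda,\mathbf c)>0$, and for $u\in\Lambda$,

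$$\left|\frac{Z(\Lambda,\mathbf c)}{Z(\Lambda\setminus\{u\},\mathbf c)}-1\right|\le\varepsilon:=\frac1{8M}.$$

*Proof:* We use induction on $|\Lambda|$, for all $\mathbf c$ at once, starting from $Z(\emptyset,\mathbf c)=1$. Let $U(u)$ be the union of the windows containing $u$. It has fewer than $4M$ pixels. Let $\mathbf c^{(i)}$ be $\mathbf c$ lowered by $i$ on those windows. Then

$$Z(\Lambda,\mathbf c)=Z(\Lambda\setminus\{u\},\mathbf c)+\sum_{i\ge1}w_u(i)Z(\Lambda\setminus\{u\},\mathbf c^{(i)}),$$

where terms with a negative entry in $\mathbf c^{(i)}$ are omitted.

On $\Lambda\setminus U(u)$, the vectors $\mathbf c$ and $\mathbf c^{(i)}$ give the same value of $Z$. Deleting the pixels of $U(u)$ one at a time, the induction hypothesis gives

$$0<\frac{Z(\Lambda\setminus\{u\},\mathbf c^{(i)})}{Z(\Lambda\setminus\{u\},\mathbf c)}\le\left(\frac{1+\varepsilon}{1-\varepsilon}\right)^{4M}\le e^{3/2}<5.$$

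Since $5/(40M)=\varepsilon$, both claims follow. ∎

For $U=U(u)$ and $\alpha:U\to\{0,\dots,k\}$, define

$$\pi_{u,\alpha}(\xi)=\mathbf 1_{\{\xi|_U=0\}}\sum_{\substack{\ell\text{ admissible}\\ \ell|_U=\alpha}}\ \prod_{v\notin U}\mu_{\ell_v}(\xi_v).$$

**Lemma 2:** Formula (2) defines a probability distribution supported on the images with $|\xi|$ admissible. Moreover, $0\le\pi_{u,\alpha}\le e^6\pi_\theta$.

*Proof:* Summing (2) over $\xi$ leaves only the term $\ell=0$, so the total mass is one. A nonzero term requires $\ell\ge|\xi|$. Hence $\pi_\theta(\xi)=0$ unless $|\xi|$ is admissible.

For admissible $|\xi|$, substitute $\ell=|\xi|+m$. This gives

$$\pi_\theta(\xi)=Z(\Omega,\mathbf c)\prod_v\mu_{|\xi_v|}(\xi_v),\qquad c_W=k-\sum_{v\in W}|\xi_v|,\tag{7}$$

with $w_v(i)=\mu_{|\xi_v|+i}(\xi_v)/\mu_{|\xi_v|}(\xi_v)$, taken as zero if $|\xi_v|+i>k$. By (5),

$$\sum_{i\ge1}|w_v(i)|\le4^{k+1}\sum_{i\ge1}\rho^i\le8\cdot4^k\rho=\frac1{40M}.$$

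Lemma 1 shows that (7) is positive.

If $\pi_{u,\alpha}(\xi)\ne0$, then $\xi|_U=0$ and $|\xi|+\alpha$ is admissible. In that case $\pi_{u,\alpha}(\xi)$ is given by (7) with $Z(\Omega\setminus U,\mathbf c')$ in place of $Z(\Omega,\mathbf c)$, where $c'_W=c_W-\sum_{v\in W\cap U}\alpha_v\ge0$. The windows meeting $U$ cover fewer than $16M$ pixels. After these are deleted, the two values of $Z$ coincide. By Lemma 1, their ratio is positive and at most $((1+\varepsilon)/(1-\varepsilon))^{16M}\le e^6$. ∎

**Lemma 3:** Let $p_\theta$ be the density of the whole noisy image under (3). With $C$ independent of $\tau$,

$$\|p_\theta-p_{\theta'}\|_1\le CS\tau^q|\theta-\theta'|.\tag{8}$$

*Proof:* Write $\sigma=\sigma_\theta$, so $\sigma^2\ge1/2$, and let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Put

$$f_j(y)=\sum_z\mu_j(z)\varphi(y-\tau hz),\qquad g_r=\partial_\theta(f_0+\dots+f_r).$$

The transforms $\int f_je^{ty}dy$ and $\int g_re^{ty}dy$ equal $e^{\sigma^2t^2/2}\psi_j(\tau t)$ and $e^{\sigma^2t^2/2}\chi_r(\tau t)$.

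If one of these functions $f$ has transform $e^{\sigma^2t^2/2}\sum_ib_i(\tau t)^i$, Parseval's identity for Hermite polynomials gives

$$\int f^2/\varphi=\sum_ii!\,b_i^2\,(\tau/\sigma)^{2i}.\tag{9}$$

Each $\psi_j$ and $\chi_r$ is a finite combination of terms $t^ae^{bt}$ with $a\le2$, whose coefficients and exponents are bounded uniformly in $\theta$. Thus $|b_i|\le C^{i+1}/i!$. From (6) and (9),

$$\int f_j^2/\varphi\le C\tau^{2\gamma j},\qquad\int g_r^2/\varphi\le C\tau^{2\gamma r+4},\qquad\int g_r=0.\tag{10}$$

We have $p_\theta(\mathbf y)=\sum_{\ell\text{ admissible}}\prod_vf_{\ell_v}(y_v)$. Apply the product rule, and in the term where factor $u$ is differentiated, sum over $\ell_u$ first.

Let $\alpha$ be the restriction of $\ell$ to $U=U(u)$, with $\alpha_u$ set to zero. The allowed values of $\ell_u$ are $0,\dots,r$, where

$$r=k-\max_{W\ni u}\sum_{v\in W}\alpha_v.$$

In particular, $\sum_v\alpha_v\ge k-r$. Define

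$$G_{u,\alpha}(\mathbf y)=\frac{g_r(y_u)}{\varphi(y_u)}\prod_{v\in U\setminus\{u\}}\frac{f_{\alpha_v}(y_v)}{\varphi(y_v)}.$$

By (10), $G_{u,\alpha}(\mathbf n)$ has mean zero and second moment at most $C\tau^{2q}$. The product rule now reads

$$\partial_\theta p_\theta(\mathbf y)=\sum_\xi\sum_{u,\alpha}\pi_{u,\alpha}(\xi)\,G_{u,\alpha}(\mathbf y-\tau h\xi)\prod_v\varphi(y_v-\tau h\xi_v).$$

Here $\alpha$ ranges over the admissible maps supported on $U(u)\setminus\{u\}$, and we used that $\xi$ vanishes on $U(u)$ in every nonzero term. Therefore

$$\|\partial_\theta p_\theta\|_1\le\mathbf E\Big|\sum_uY_u\Big|,\qquad Y_u=\sum_\alpha\frac{\pi_{u,\alpha}(\xi)}{\pi_\theta(\xi)}G_{u,\alpha}(\mathbf n),$$

where $\xi\sim\pi_\theta$ is independent of $\mathbf n$.

Condition on $\xi$. Each $Y_u$ has mean zero and, by Lemma 2, second moment at most $C\tau^{2q}$. It depends only on the noise in $U(u)$, so it is independent of $Y_v$ for all but at most $16M$ pixels $v$. Hence $\mathbf E(\sum_uY_u)^2\le CS^2\tau^{2q}$. Integration over $\theta$ gives (8). ∎

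*Proof of Theorem 1:* For small $\tau$, the pairs (3) belong to $\Theta_K$. Let $r_S(\theta)$ be the mean absolute error of an estimator under (3). Integrating the triangle inequality against $\min(p_\theta,p_{\theta'})$ gives

$$r_S(\theta)+r_S(\theta')\ge\tau^2|\theta-\theta'|\left(1-\tfrac12\|p_\theta-p_{\theta'}\|_1\right).\tag{11}$$

Take $\theta=0$, $\theta'=\theta_0$ and $\tau=cS^{-1/q}$, with $c$ so small that (8) is at most one. Then $\mathcal R_K\ge cS^{-2/q}\ge c'N^{-1/q}$. The one-sided family gives part 1), and the symmetric family gives part 2). ∎

*Proof of Theorem 3:* Use the one-sided family. Summing (2) over $\xi_u$ forces $\ell_u=0$. Also, any window of $\mathbb Z^2$ meets $\Omega$ in a subset of a window of $\Omega$. The distributions (2) are therefore the marginals of one stationary field on $\mathbb Z^2$. Its marginal on two sets that meet no common window factorizes, so the field is finitely dependent.

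Fix a small $\tau$ and put $t_S=1/(CS\tau^3)$, with $C$ from (8). By (11),

$$r_S(\theta)+r_S(\theta+t_S)\ge\frac1{2CS\tau}\qquad(0\le\theta\le\theta_0-t_S).$$

The set of $\theta$ with $S\,r_S(\theta)\ge1/(4C\tau)$ thus has measure at least $(\theta_0-t_S)/2$. By the reverse Fatou lemma, some $\theta$ belongs to this set for infinitely many $S$. Since $\sqrt N/S\to1$ and $\tau$ can be arbitrarily small, the theorem follows. ∎

## APPENDIX B
## PROOF OF PROPOSITION 1

As in [12], we let polynomials act on images by shifts: $(T_ig)_u=g_{u+e_i}$. Assume that $\mathbf x$ is not of linear type. Taking $P=1$ in the definition gives:

(∗) If a Laurent polynomial $Q$ has exponents in $[-L,L]^2$ and $Q(T)\mathbf x$ is constant on $\Omega_4$, then $Q=0$.

Let $W=\{0,\dots,M_1-1\}\times\{0,\dots,M_2-1\}$. Consider the functions of $u$ that depend only on the block $\mathbf x|_{u+W}$. On $\Omega_1$, and likewise on $\Omega_3$, they form a space $\mathcal F$ of dimension at most $M+\kappa$. By (∗), the affine functions of the block form a subspace $\mathcal A$ of dimension $M+1$. Hence

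$$\dim(\mathcal F/\mathcal A)\le\kappa-1.\tag{12}$$

**Lemma 4:** Let $0\le P\le\kappa$ and $I=\{0,\dots,P\}\times\{0\}$. Every function $g_u$ of $\mathbf x|_{u+I}$ agrees on $\Omega_3$ with an affine function of $\mathbf x|_{u+I}$.

*Proof:* We subtract a linear function from $g$, show that the remainder is periodic, and then show that it is constant.

*Step 1: the linear part.* Since $2\kappa\le M_1$ and $\kappa\le M_2$, the functions $T_i^jg$, $0\le j<\kappa$, lie in $\mathcal F$ for $i=1,2$. By (12), there are nonzero univariate polynomials $A_i$ of degree below $\kappa$, and polynomials $Q_i$ with exponents in $W$, such that

$$A_i(T_i)g=Q_i(T)\mathbf x+c_i\quad\text{on }\Omega_1.\tag{13}$$

Eliminating $g$ and using (∗) gives $A_2(T_2)Q_1=A_1(T_1)Q_2$. The polynomials $A_1(T_1)$ and $A_2(T_2)$ are coprime. Thus $Q_i=A_i(T_i)R$ for a polynomial $R$ with exponents in $W$.

Repeat this argument with the reflected window $W'=Pe_1-W$ and the shifts $T_i^{-j}$. It gives

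$$A_1'(T_1^{-1})g=A_1'(T_1^{-1})R'(T)\mathbf x+c',$$

where $A_1'\ne0$ and $R'$ has exponents in $W'$. Eliminating $g$ between this identity and (13), we get $R=R'$ from (∗). So the exponents of $R$ lie in $W\cap W'=I$.

Consequently $\omega=g-R(T)\mathbf x$ is a function of $\mathbf x|_{u+I}$, and

$$A_i(T_i)\omega=c_i\quad\text{on }\Omega_1,\qquad i=1,2.\tag{14}$$

*Step 2: periodicity.* Define the state $s_u=(\omega_{u+v})_{v\in\{0,\dots,\kappa-1\}^2}$. It is a function of the block $\mathbf x|_{u+W}$. Let $\Sigma$ be the set of states on $\Omega_3$, and let $p=|\Sigma|\le K$.

Each recurrence (14) can be solved for its first or its last nonzero term. Hence $s_u$ determines $s_{u\pm e_i}$, by rules that do not depend on $u\in\Omega_2$. For large $S$, each row and column of $\Omega_3$ contains a repeated state, and so its sequence of states is periodic.

The two shifts therefore induce permutations of $\Sigma$. They commute, and they act transitively because $\Omega_3$ is connected. A transitive abelian permutation group on $p$ points has order $p$. Thus $s$ has period $p$ in both directions on $\Omega_3$.

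*Step 3: constancy.* The functions of the state form a $p$-dimensional subspace of $\mathcal F$ on $\Omega_3$. If $Q(T)\mathbf x+c\in\mathcal A$ belongs to it, then $(T_1^p-1)Q(T)\mathbf x=0$ on $\Omega_4$. Since $p+M_1\le L$, (∗) gives $Q=0$. This subspace thus meets $\mathcal A$ only in the constants, and (12) gives $p\le\kappa$.

Suppose $p\ge2$. Then some state corresponds to at most $K/2\le M$ centroids, which lie in an affine hyperplane. That state occurs at every point of some coset of $p\mathbb Z^2$ in $\Omega_3$. This makes $\mathbf x$ of linear type, a contradiction. Hence $p=1$, and $\omega$ is constant on $\Omega_3$. ∎

*Proof of Proposition 1:* Apply Lemma 4 to $g_u=x_u^2$ with $P=0$. The values of $\mathbf x$ on $\Omega_3$ satisfy one quadratic equation. By (∗) they are not all equal, so $x_u=a+h\xi_u$ with $h\ne0$ and $\xi$ binary.

Applying the lemma to $(x_u-x_{u+Pe_1})^2$ gives the second identity in (4). If $\beta_P=0$, then $\xi_u-\xi_{u+Pe_1}=0$ throughout $\Omega_4$, or $\xi_u+\xi_{u+Pe_1}=1$ throughout $\Omega_4$. Both contradict (∗).

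By (∗), the coefficients in (4) are unique. They are therefore determined by the set of binary words of length $P+1$ that start in $\Omega_4$, which leaves finitely many possibilities.

Finally, $(s-t)^2$ is not affine on $\{0,1\}^2$. So one of the four pairs never occurs as $(\xi_u,\xi_{u+e_1})$ with $u\in\Omega_4$. If that pair is $01$ or $10$, each row changes value at most once. Then $x_u-x_{u+e_1}$ vanishes on $\Omega_4$ with at most $S$ exceptions, and $\mathbf x$ is of linear type. Hence the pair is $00$ or $11$. Exchanging the two labels if necessary makes it $11$. ∎

## APPENDIX C
## PROOF OF THEOREM 2

Bounded values of $S$ are covered by enlarging $C$. We may therefore assume that Proposition 1 applies when needed and that every grid has at least $cS^2$ points.

For a polynomial $g$, let $\|g\|$ be the Euclidean norm of its coefficients. Let $H_s=\exp(s\Delta/2)$, where $\Delta$ is the Laplacian. On polynomials this is defined for all real $s$, and $H_sH_t=H_{s+t}$. For $s\ge0$, we have $H_sg(z)=\mathbf E\,g(z+\sqrt s\,\mathbf Z)$ with $\mathbf Z$ standard normal.

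Take $(\mathbf x,\sigma)$ and $(\mathbf x',\sigma')$ in $\Theta_K$ with $\delta=\sigma^2-\sigma'^2>0$. Suppose that the expectations of all statistics of Subsection II-F under these pairs differ by at most $\eta$, where $\eta\ge1/S$. Applying this to $H_{-\sigma'^2}g$ gives, for every grid,

$$\big|\langle g\rangle_{\Gamma,\mathbf x'}-\langle H_\delta g\rangle_{\Gamma,\mathbf x}\big|\le C\eta\|g\|\qquad(\deg g\le2D).\tag{15}$$

**Lemma 5:** $\delta\le C\eta^{1/D}$.

*Proof:* Since $K<\binom{M+D}{D}$, some polynomial $f$ of degree at most $D$, with $\|f\|=1$, vanishes at all centroids of $\mathbf x'$. By equivalence of norms on polynomials of bounded degree,

$$H_\delta f^2(z)\ge c\,\|f(z+\sqrt\delta\,\cdot)\|^2\ge c'\delta^D$$

for bounded $z$ and $\delta$. Apply (15) to $f^2$. ∎

**Lemma 6:** If $M<K\le M+\min(M_1/2,M_2)$, then $\delta\le C\eta^{2/3}$.

*Proof:* Here $D\ge2$. We may assume $\eta\le1$, because $\delta$ is bounded.

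Suppose first that $\mathbf x'$ is of linear type, with affine function $\lambda$ normalized to have unit gradient. Its constant term is bounded, since $\lambda$ vanishes at a bounded point. On the corresponding grid, $\langle\lambda^2\rangle_{\Gamma,\mathbf x'}\le C/S$, whereas $H_\delta\lambda^2\ge\delta$. Then (15) gives $\delta\le C\eta$.

Now let $\mathbf x'$ be of binary type, with parameters $a',h',\beta_P$. We claim that

$$\delta\le h'^2+C\eta,\qquad h'^2\delta\le C\eta.\tag{16}$$

The first inequality is (15) for $(z_0-a')^2$. For the second, let $t=z_0-a'-h'/2$ and $f=t^2-h'^2/4$, which vanishes on $\mathbf x'$. With $w=t^2+\delta\ge\delta$,

$$H_\delta f^2=(w-h'^2/4)^2+4w\delta-2\delta^2\ge(w-h'^2/4)^2+2w\delta\ge h'^2\delta/8.$$

The last step follows by considering $w\ge h'^2/8$ and $w<h'^2/8$ separately. Applying (15) to $f^2$ proves (16).

*Case 1: $\mathbf x$ is of linear type.* Let $P$, $\Gamma$ and $\lambda$ be its period, grid and affine function, with unit gradient $\nu$. For $\|v\|_\infty\le2L$, (4) supplies a polynomial with bounded coefficients,

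$$g_v(z)=(z_v-z_{v+Pe_1})^2-h'\sum_j\beta_{P,j}z_{v+je_1}-\text{const},$$

that vanishes on $\mathbf x'$ at all points of $\Gamma$. Thus $\langle\lambda g_v\rangle_{\Gamma,\mathbf x'}=0$. Since $g_v$ is quadratic,

$$H_\delta(\lambda g_v)=\lambda H_\delta g_v+\delta\,\nu\cdot\nabla g_v.$$

Average this over $\Gamma$ on $\mathbf x$. The first term contributes $O(1/S)$, because $\lambda$ vanishes with at most $S$ exceptions. The average of $z_v-z_{v+Pe_1}$ is also $O(1/S)$, because the sum telescopes along each row of $\Gamma$. Hence (15) gives

$$\delta\,|h'|\,\Big|\sum_j\beta_{P,j}\nu_{v+je_1}\Big|\le C\eta.$$

As $v$ varies, these sums include all coefficients of a product of two nonzero Laurent polynomials. Their largest modulus is therefore positive. It is at least $c$, because $\nu$ lies on a compact sphere and $\beta_P$ lies in a finite set. Thus $\delta|h'|\le C\eta$. With the first inequality of (16), this gives $\delta\le C\eta^{2/3}$.

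*Case 2: $\mathbf x$ is of binary type.* Use the grid $\Omega_6$. The frequencies of the pairs $10$ and $01$ differ by $O(1/S)$. Let $\varrho\le1/2$ be their average, and put

$$b=h\varrho,\qquad d=h(1-2\varrho),\qquad s=bd\ge0.$$

Up to $O(1/S)$, the central moments $m_{ij}$ of the pair $(x_u,x_{u+e_1})$ are

$$m_{11}=-b^2,\quad m_{20}=s+b^2,\quad m_{21}=-b^2d,\quad m_{30}=bd^2+b^2d.$$

Define $b',d',s'$ for $\mathbf x'$ in the same way. Adding white Gaussian noise of variance $\delta$ increases $m_{20}$ by $\delta$ and preserves the other three moments. By (15), each of

$$b^2-b'^2,\qquad b^2d-b'^2d',\qquad bd^2-b'd'^2,\qquad s'-s-\delta$$

is $O(\eta)$.

Suppose that $\delta\ge A\eta^{2/3}$ for a large constant $A$. Then $s'\ge s'-s\ge\delta/2$. Using $d'^2\le h'^2$ and (16),

$$\frac{\eta}{b'^2}=\frac{\eta d'^2}{s'^2}\le CA^{-3}\frac\delta{s'},\qquad\frac{\eta}{\max(|b'^2d'|,|b'd'^2|)}\le\frac{\eta}{s'^{3/2}}\le CA^{-3/2}\frac\delta{s'}.$$

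So $b^2$, and at least one of $b^2d$ and $bd^2$, agree with their primed versions to relative error $CA^{-3/2}\delta/s'$. This error is small, since $\delta/s'\le2$. The identities

$$s=\big((bd^2)^2\,b^2\big)^{1/4}=|b^2d|/\sqrt{b^2}$$

now give $|s-s'|\le CA^{-3/2}\delta$. For large $A$, this contradicts $s'-s\ge\delta/2$. ∎

*Proof of Theorem 2:* Each statistic of Subsection II-F averages at least $cS^2$ terms of bounded variance, and each term is independent of all but boundedly many others. The number of statistics is bounded. Their largest deviation $V$ from their expectations therefore satisfies $\mathbf EV\le C/S$.

The true pair and the fitted pair, ordered by their noise levels, satisfy the hypothesis above with $\eta=2V+1/S$. Lemmas 5 and 6 and Jensen's inequality give the bounds $CS^{-1/D}$ and $CS^{-2/3}$. Since $N\le S^2$, these are the claimed rates. Part 1) for $K\le M$ follows from part 2) with $D=1$. ∎

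## APPENDIX D
## PROOF OF PROPOSITION 2

Rescale so that $\sigma_+=1$. Let $\mathbf v$ be uniform on the $M+1$ vertices of a regular simplex with mean zero and covariance $I$. For small $\tau$, consider two models.

1) The block is $\tau\mathbf v$, and $\sigma^2=1-\tau^2/2$.
2) The block is $2\tau\mathbf v$ with probability $1/8$ and zero otherwise, and $\sigma^2=1$.

The densities $p_1,p_2$ of a noisy block have transforms $e^{\|t\|^2/2}F_i(\tau t)$, where

$$F_1(t)=e^{-\|t\|^2/4}\,\mathbf Ee^{t\cdot\mathbf v},\qquad F_2(t)=\tfrac78+\tfrac18\mathbf Ee^{2t\cdot\mathbf v}.$$

Both equal $1+\|t\|^2/4+\mathbf E(t\cdot\mathbf v)^3/6+O(\|t\|^4)$.

Let $\varphi$ be the standard normal density on $\mathbb R^M$. By the multivariate form of (9), $\int(p_1-p_2)^2/\varphi$ is a power series in $\tau$ with nonnegative coefficients and no terms below $\tau^8$. It is finite at $\tau=1$, so it is at most $C\tau^8$.

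Since $p_2\ge7\varphi/8$, the $\chi^2$ divergence of $p_1$ from $p_2$ is at most $C\tau^8$. For $\tau=cN^{-1/8}$ with small $c$, the $N$-fold products have $\chi^2$ divergence at most $(1+C\tau^8)^N-1\le1$, and hence $L^1$ distance at most one. The noise variances differ by $\tau^2/2$, so the argument of (11) gives the bound $cN^{-1/4}$. ∎
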